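\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{\bf A short proof of corrected bias and variance formulas for the bagged cross-validation bandwidth in nonparametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagging makes cross-validation bandwidths more stable and cheaper to compute. Barreiro-Ures, Cao and Francisco-Fern\'andez stated the asymptotic bias and variance of the bagged bandwidth for the Nadaraya--Watson estimator, after a long calculation on its linear Taylor approximation. We replace that calculation with a short argument based on the Hoeffding decomposition. The theorem turns out to be false as printed, so what we prove is a corrected version. It covers all subsample sizes and numbers of subsamples allowed in the original, under explicit additional regularity conditions. The linear approximation has the announced bias, once a missing summand is restored in the constant. The bandwidth itself has a bias of larger order. For both, the variance has a different leading constant and a second term, which averaging does not reduce. The limit distribution is also obtained. The best root mean squared error is of order $n^{-21/55}$, and the announced rate $n^{-1/2}$ is not attained.
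\end{abstract}

\noindent{\it Keywords:} bagging, bandwidth, cross-validation, Hoeffding decomposition, kernel regression

\section{Introduction}

A kernel regression estimate is only as good as its bandwidth, and cross-validation is one of the usual ways of choosing it. The choice is noisy: for a sample of size $n$, its relative error is of order $n^{-1/10}$ (H\"ardle et al., 1988; Chiu, 1990). Bagging (Breiman, 1996) damps the nonlinear part of a statistic (Friedman and Hall, 2007), which suggests averaging rescaled cross-validation bandwidths over $N$ subsamples of size $r$.

For density estimation, this was proposed by Hall and Robinson (2009). Bhattacharya and Hart (2016) obtained the approximation $(r/n)^2$ to the correlation between two subsample bandwidths. Barreiro-Ures, Cao, Francisco-Fern\'andez and Hart (2021) treated finite $N$ and found a bias of order $r^{-1/5}n^{-1/5}$, computed as the mean of a limit law. The regression problem was studied by Barreiro-Ures, Cao and Francisco-Fern\'andez (2021), called BCF below; we refer throughout to their arXiv version of May 2021. Their main result, Theorem 4.1, gives the bias and variance of the bagged bandwidth. Its proof, the only one we know, takes more than 120 numbered displays. It requires the second-order terms of the mean integrated squared error and sorts some forty types of six-index covariances. The error made by linearizing the bandwidth is not bounded.

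The present paper gives a much shorter argument, which also controls that error. There are three steps. The criterion is split exactly into four Hoeffding components. Its minimizer is then written as a linear term, a polynomial in the derivatives of the second component, and a negligible remainder. Finally, bagging multiplies the variance of each component of the minimizer by a known factor. No list of covariances is needed, and the second-order constants of the mean integrated squared error are never computed.

We do not prove the statement of BCF as printed, because it is false. Theorem \ref{th:bag} gives the correct formulas, both for their linear approximation and for the bandwidth itself. Section \ref{sec:comp} gives a counterexample satisfying all their assumptions.

Section \ref{sec:model} fixes the model. Sections \ref{sec:cv} and \ref{sec:bag} deal with the ordinary and the bagged bandwidth, Section \ref{sec:size} with the choice of $r$, and Section \ref{sec:disc} with the scope of the results. The proofs are in the supplementary material at the end, and use no result of BCF.

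\section{Regression model and Nadaraya--Watson estimator}\label{sec:model}

The observations $Z_i=(X_i,Y_i)$, $1\le i\le n$, are independent copies of $Z=(X,Y)$. Here $X$ has density $f$ and
\[
Y=m(X)+\eps,\qquad \E(\eps\mid X)=0,\qquad \E(\eps^2\mid X)=\sigma^2(X).
\]
For a function $H$, write $H_h(u)=H(u/h)/h$, $R(H)=\int H^2$ and $\mu_j(H)=\int u^jH(u)\,du$. The Nadaraya--Watson estimator with kernel $K$ and its mean integrated squared error with weight $w$ are
\[
\hat m_h(x)=\frac{\sum_jK_h(x-X_j)Y_j}{\sum_jK_h(x-X_j)},\qquad M_n(h)=\E\int(\hat m_h-m)^2wf,
\]
where $0/0=0$. Put
\[
\beta=\mu_2(K)\frac{(mf)''-mf''}{2f},\qquad B_1=\int\beta^2wf,\qquad V_1=R(K)\int\sigma^2w.
\]
In the variable $t=n^{1/5}h$, the limit of $n^{4/5}M_n$ is the strictly convex function $\Lambda_0(t)=B_1t^4+V_1/t$. Its minimizer is $C_0=[V_1/(4B_1)]^{1/5}$, and
\begin{equation}\label{eq:J}
J:=\Lambda_0''(C_0)=12B_1C_0^2+2V_1C_0^{-3},\qquad \Lambda_0'''(C_0)=0.
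\end{equation}
Fix a compact interval $\cT\subset(0,\infty)$ with $C_0$ in its interior. We denote by $h_{n0}$ a minimizer of $M_n$ over $n^{-1/5}\cT$.

BCF take $w\equiv1$ and minimize over all $h>0$. Some control of the tails is necessary: with a normal design, constant $\sigma^2>0$ and $w\equiv1$, even $V_1$ is infinite. We use the customary compactly supported weight. Section \ref{sec:comp} gives models in which it can be removed, and shows that the range of $h$ has to be restricted.

\section{Cross-validation bandwidth}\label{sec:cv}

The theory of BCF concerns a modified criterion without random denominators, based on an approximation that they credit to Barbeito. We use the same criterion:
\begin{gather*}
CV_n(h)=\frac1n\sum_iw(X_i)\big[\tilde m_h^{(-i)}(X_i)-Y_i\big]^2,\\
\tilde m_h^{(-i)}(x)=m(x)+\frac1{(n-1)f(x)}\sum_{j\ne i}K_h(x-X_j)[Y_j-m(x)].
\end{gather*}
Let $\hat h_n$ be its smallest minimizer over $n^{-1/5}\cT$. The \emph{linearized} bandwidth is
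\[
\check h_n=h_{n0}-CV_n'(h_{n0})/J_n,
\]
where $J_n$ is any deterministic sequence with $J_n\sim Jn^{-2/5}$. This is the approximation on which BCF base their calculation, with $M_n''(h_{n0})$ in the role of $J_n$.

\subsection{Asymptotic results}

We work under the following conditions.
\begin{itemize}
\item[H1.] $K$ is a symmetric density of class $C^7$. It and its first seven derivatives decay faster than any power.
\item[H2.] $m$ and $f$ are bounded together with their first eight derivatives, and $\sigma^2$ together with its first four.
\item[H3.] $\sup_x\E(|\eps|^p\mid X=x)<\infty$ for every $p\ge1$.
\item[H4.] $w\ge0$ is of class $C^4$ and has compact support, on which $f>0$. Also, $B_1,V_1>0$.
\end{itemize}
The numbers of derivatives in H2 are those of BCF. Boundedness, H3 and H4 are additions, and H1, which admits the Gaussian kernel, is stronger than their conditions on $K$. The results for $\check h_n$ use only one derivative of $K$.

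Let $\rho=K*K-2K$, $\gamma(u)=[u\rho(u)]'$ and $\beta_2=\mu_4(K)[(mf)^{(4)}-mf^{(4)}]/(24f)$. With all functions evaluated at $X$, let
\[
\psi_1=w\beta^2+\mu_2(K)\big[Y(w\beta)''-(mw\beta)''\big],\qquad \psi_2=R(K)(\sigma^2+\eps^2)\,w/f .
\]
The constants in our results are
\begin{gather*}
A_1^*=12\int\beta\beta_2wf,\qquad A_2=\mu_2(K^2)\int\frac wf\Big[\frac12(\sigma^2f)''+(m')^2f\Big],\qquad R_*=2R(\gamma)\int\sigma^4w^2,\\
B_*=-\frac{A_1^*C_0^5+A_2}J,\qquad V_*=\frac{R_*}{C_0^3J^2},\qquad W=\frac{\var(4C_0^3\psi_1-C_0^{-2}\psi_2)}{J^2}.
\end{gather*}
Since $\int\rho=-1$, the function $\gamma$ is not zero, and $V_*>0$.

A function of several observations is \emph{degenerate} if it has mean zero in each argument when the others are fixed. A square-integrable statistic has a unique decomposition $T=\sum_AT_A$, over the subsets $A$ of $\{1,\dots,n\}$, in which $T_A$ is a degenerate function of $(Z_i)_{i\in A}$. The terms are orthogonal (Hoeffding, 1948; Efron and Stein, 1981). Put
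\[
v_k(T)=\sum_{|A|=k}\E(T_A^2).
\]
Each $v_k^{1/2}$ is a seminorm bounded by the $L^2$ norm. If $T$ is symmetric, then $v_1(T)=n\,\var[\E(T\mid Z_1)]$.

We write $U=\cO(a_n)$ if $(\E|U|^p)^{1/p}=O(a_n)$ for every finite $p$. By H\"older's inequality, such bounds can be multiplied. For $t\in\cT$, set
\[
\delta=n^{-1/10},\qquad h=t\delta^2,\qquad F(t)=n^{4/5}\Big[CV_n(h)-\frac1n\sum_iw(X_i)\eps_i^2\Big].
\]
Errors will be bounded in terms of $e_i=1+|\eps_i|$ and $\kappa_{ij}=1+h/[h^2+(X_i-X_j)^2]$. Sums over pairs or triples of observations run over distinct indices. The first lemma identifies the Hoeffding components of $F$, and the second gives their moments.

\begin{lemma}\label{lem:dec}
Under {\rm H1--H4}, $F=\Lambda+L+Q+S$, where $\Lambda=\E F$,
\begin{gather*}
L=\frac1n\sum_i[\ell(Z_i)-\E\ell(Z)],\qquad Q=\frac{n^{4/5}}{n(n-1)}\sum_{i,j}q(Z_i,Z_j),\\
S=\frac{n^{4/5}}{n(n-1)^2}\sum_{i,j,k}s(Z_i,Z_j,Z_k),
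\end{gather*}
$q$ and $s$ are degenerate, $q$ is symmetric, and
\begin{align}
\Lambda(t)&=\Lambda_0(t)+\delta^4(A_1^*t^6/6+A_2t)+O(\delta^8),\label{eq:Lam}\\
\ell(Z_1)&=t^4\psi_1(Z_1)+t^{-1}\psi_2(Z_1)+O(\delta^2e_1^2),\label{eq:ell}\\
q(Z_1,Z_2)&=\eps_1\eps_2\,(w/f)(X_1)\,\rho_h(X_1-X_2)+O(e_1^2e_2^2),\label{eq:q}\\
s(Z_1,Z_2,Z_3)&=O\big(e_2e_3(\kappa_{12}\kappa_{13}+\kappa_{23})\big).\label{eq:s}
\end{align}
The bounds are uniform in $t\in\cT$ and in the observations. They also hold for the first seven $t$-derivatives of the remainders.
\end{lemma}

\begin{lemma}\label{lem:mom}
Assume {\rm H1--H4}.
\begin{itemize}
\item[\rm(i)] For $k\le6$, $\sup_\cT|Q^{(k)}|=\cO(\delta)$ and $\sup_\cT(|L^{(k)}|+|S^{(k)}|)=\cO(\delta^5)$.
\item[\rm(ii)] Uniformly on $\cT$, $\delta^{-2}\E(Q'^2)\to R_*t^{-3}$ and $\delta^{-2}\E(Q'Q'')\to-\frac32R_*t^{-4}$.
\item[\rm(iii)] If $P$ is a product of a fixed number of factors $Q^{(k)}(t)$ with $k\le6$, then $v_1(P)=o(1/n)$, uniformly on $\cT$.
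\end{itemize}
\end{lemma}

Only a rough estimate of $h_{n0}$ is needed.

\begin{lemma}\label{lem:mise}
Under {\rm H1--H4}, $n^{1/5}h_{n0}=C_0+O(n^{-2/5})$.
\end{lemma}

These lemmas give the mean of each bandwidth and show how its variance is shared among its components.

\begin{theorem}\label{th:cv}
Under {\rm H1--H4}, the statistics $T_n=n^{1/5}\hat h_n$ and $\check T_n=n^{1/5}\check h_n$ satisfy
\[
\E T_n=C_0-\frac{3V_*}{2C_0}n^{-1/5}+o(n^{-1/5}),\qquad \E\check T_n=C_0+B_*n^{-2/5}+o(n^{-2/5}).
\]
For each of them,
\[
v_1=\frac{W+o(1)}n,\qquad v_2=[V_*+o(1)]\,n^{-1/5},\qquad \sum_{k\ge3}v_k=O(n^{-2/5}).
\]
\end{theorem}

\section{Bagged cross-validation bandwidth}\label{sec:bag}

Let $I_1,\dots,I_N$ be uniform random subsets of $\{1,\dots,n\}$ of size $r$, independent of one another and of the data. For a symmetric statistic $T$ of $r$ observations, let $\overline T$ be the average of its values on these $N$ subsamples. Rescaling each subsample bandwidth by $(r/n)^{1/5}$ and averaging gives the bagged bandwidth and its linearized version,
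\[
\hat h(r,N)=n^{-1/5}\,\overline{T_r},\qquad \check h(r,N)=n^{-1/5}\,\overline{\check T_r}.
\]
We abbreviate $\lambda=1/N+(r/n)^2$.

\subsection{Asymptotic results}

The condition on $r$ and $N$ is the one imposed by BCF.
\begin{itemize}
\item[H5.] $r\to\infty$, $r/n\to0$, and $N$ is eventually constant or tends to infinity.
\end{itemize}
The effect of bagging is given by a classical identity for incomplete $U$-statistics (Hoeffding, 1948; Blom, 1976). Su et al.\ (2026) discuss its form for the average over all subsamples.

\begin{lemma}\label{lem:bag}
If $T$ is a symmetric square-integrable statistic of $r$ observations, then $\E\overline T=\E T$ and
\[
\var(\overline T)=\sum_{k=1}^r\Big[\frac1N+\Big(1-\frac1N\Big)p_k\Big]v_k(T),\qquad p_k=\prod_{j=0}^{k-1}\frac{r-j}{n-j}.
\]
\end{lemma}

Together with Theorem \ref{th:cv}, it yields the main result.

\begin{theorem}\label{th:bag}
Under {\rm H1--H5},
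\begin{align}
\E[\check h(r,N)]-h_{n0}&=B_*\,r^{-2/5}n^{-1/5}+o(r^{-2/5}n^{-1/5}),\label{eq:blin}\\
\E[\hat h(r,N)]-h_{n0}&=-\frac{3V_*}{2C_0}\,r^{-1/5}n^{-1/5}+o(r^{-1/5}n^{-1/5}),\label{eq:btrue}
\end{align}
and both $\check h(r,N)$ and $\hat h(r,N)$ have variance
\begin{equation}\label{eq:var}
[V_*+o(1)]\,r^{-1/5}n^{-2/5}\Big[\frac1N+\Big(\frac rn\Big)^2\Big]+[W+o(1)]\,n^{-7/5}.
\end{equation}
\end{theorem}

The second term of \eqref{eq:var} is negligible when $r^{1/5}=o(n\lambda)$, and so whenever $N=O(n^{4/5})$.

\begin{corollary}\label{cor:clt}
Assume {\rm H1--H5} and $r^{1/5}\lambda\to\theta\in[0,\infty]$. If $\theta>0$, then
\[
\frac{r^{1/10}n^{1/5}}{\sqrt\lambda}\big[\hat h(r,N)-h_{n0}\big]\xrightarrow{d}\mathrm N\Big(-\frac{3V_*}{2C_0\sqrt\theta},\,V_*\Big),
\]
with mean zero when $\theta=\infty$. If $\theta=0$, then $(rn)^{1/5}[\hat h(r,N)-h_{n0}]\to-3V_*/(2C_0)$ in mean square.
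\end{corollary}

\subsection{Comparison with the original statement}\label{sec:comp}

Theorem 4.1 of BCF asserts, for $w\equiv1$, that $\hat h(r,N)$ has bias $[B+C_1+o(1)]r^{-2/5}n^{-1/5}$ and variance $[V+o(1)]r^{-1/5}n^{-2/5}\lambda$. Their constants satisfy
\begin{gather*}
B+C_1=-(A_1C_0^5+A_2)/J,\qquad V=(R_1C_0^2+R_2C_0^{-3})/J^2,\\
R_1=32R(K)^2\int\sigma^2\beta^2f,\qquad R_2=4\mu_2[(K')^2]\int\sigma^4 .
\end{gather*}
Their $A_1$ is our $A_1^*$ without the summand $\mu_4(K)m'f'''/(6f)$ of $\beta_2$. Thus \eqref{eq:blin} is their bias formula with that summand restored.

For a counterexample, let $X$ and $\eta$ be independent standard normal variables, and let $\eps=\sigma(X)\eta$. Take $K$, $m\not\equiv0$ and $\sigma\ge0$ smooth and compactly supported, with $\sigma>0$ on the support of $m$. Choose $w=1$ on a neighbourhood of the support of $\sigma$. Since $\beta=\mu_2(K)(m'f^2)'/(2f^2)\not\equiv0$, both H1--H4 and the assumptions of BCF hold, and $R_1>0$. For small $h$, the functions $m$, $\sigma$, $\hat m_h$ and $\tilde m_h^{(-i)}$ all vanish wherever $w\ne1$. The weighted and unweighted criteria therefore coincide, and Theorem \ref{th:bag} applies with $w\equiv1$. It contradicts the printed statement in three ways.
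\begin{enumerate}
\item By \eqref{eq:btrue}, the bias has exact order $r^{-1/5}n^{-1/5}$, whatever $N$ is.
\item We have $J^2(V-V_*)=R_1C_0^2+(R_2-R_*)C_0^{-3}$. Replacing $K$ by $K_c$ leaves the first, positive, summand unchanged and multiplies the second by $c^2$. Hence $V>V_*$ for small $c$, and the variance formula then fails even for fixed $N$.
\item Given $X$ with $\sigma(X)>0$, the variable $4C_0^3\psi_1-C_0^{-2}\psi_2$ is a polynomial of degree two in $\eta$, so $W>0$. For $r=\lfloor\sqrt n\rfloor$ and $N=n$, the variance has order $n^{-7/5}$, whereas the printed order is $n^{-3/2}$.
\end{enumerate}

Minimizing over all $h>0$ does not rescue the statement. Indeed, $F(t)\to0$ as $t\to\infty$, while Lemmas \ref{lem:dec} and \ref{lem:mom} give $\min_\cT F\to\Lambda_0(C_0)>0$ in probability. With probability tending to one, $CV_n$ thus has no global minimizer in $n^{-1/5}\cT$. Yet the printed formulas with $N=1$, and the relation $h_{n0}\sim C_0n^{-1/5}$ that accompanies them, would put one there by Chebyshev's inequality.

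Formula \eqref{eq:btrue} does agree with the density case. For the Gaussian kernel, its factor $3R(\gamma)\approx1.14503$ matches the factor $8\times0.1431285$ in equation (5) of Barreiro-Ures, Cao, Francisco-Fern\'andez and Hart (2021).

\section{Choosing the subsample size}\label{sec:size}

The second term of \eqref{eq:var} is negligible beside the squared bias \eqref{eq:btrue}. Hence
\[
\E\big\{[\hat h(r,N)-h_{n0}]^2\big\}\sim n^{-2/5}\Big[\frac{9V_*^2}{4C_0^2}\,r^{-2/5}+\frac{V_*r^{-1/5}}N+\frac{V_*r^{9/5}}{n^2}\Big].
\]
The first and third terms balance when $r\asymp n^{10/11}$, and the second is of no larger order once $N\ge n^{2/11}$. The best root mean squared error is therefore of order $n^{-21/55}$, which improves on the order $n^{-3/10}$ of ordinary cross-validation. BCF announce the rate $n^{-1/2}$ for $r\asymp N\asymp\sqrt n$. That choice has $\theta=0$ in Corollary \ref{cor:clt}, so its error has exact order $n^{-3/10}$.

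\section{Discussion}\label{sec:disc}

The form of the results follows from the sizes of the Hoeffding components. Most of the noise in cross-validation comes from pairs of observations, and a given pair enters a subsample with probability about $(r/n)^2$. Single observations contribute far less, because two terms of order $h^2$ cancel, but they enter with the larger probability $r/n$. These two contributions make up \eqref{eq:var}. The bias \eqref{eq:btrue} arises because the variance of the slope of the criterion decreases like $t^{-3}$.

As in BCF, the results concern the modified criterion. We make no claim about the criterion with random denominators, or about the exact minimizer for kernels rougher than H1 allows.

\section*{Supplementary material: theoretical results}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
Let $H$ be $K$, $K^2$ or $K*K$. The estimates below use only the finiteness of $\int|H|$, $\sup|H|$ and $\sup|uH(u)|$, and Taylor's formula
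\[
H_h*\phi=\sum_{j<p}\mu_j(H)h^j\phi^{(j)}/j!+O(h^p)\qquad(\phi^{(p)}\text{ bounded}).
\]
Now $t\partial_tH_h=(\mathcal DH)_h$, where $\mathcal DH=-(uH)'$ is again even and rapidly decaying, and $\mu_j(\mathcal DH)=j\mu_j(H)$. Applying $t\partial_t$ to Taylor's formula thus gives the same formula for $\mathcal DH$. So each estimate holds also after up to seven differentiations in $t$.

For $x$ in the support of $w$, separate the mean and the centred part in
\[
K_h(x-X_j)[Y_j-m(x)]/f(x)=b(x)+\xi(x,Z_j).
\]
Put $\chi(x)=\E[\xi(x,Z)^2]$ and $\zeta_{ij}=\int\xi(u,Z_i)\xi(u,Z_j)w(u)f(u)\,du$. Then $fb=K_h*(mf)-m\,K_h*f$, and
\[
f(x)^2[\chi(x)+b(x)^2]=h^{-1}\int(K^2)_h(x-u)\big\{\sigma^2(u)+[m(u)-m(x)]^2\big\}f(u)\,du .
\]
Taylor's formula gives
\begin{equation}\label{eq:bchi}
\begin{aligned}
b&=h^2\beta+h^4\beta_2+O(h^6),\\
\chi&=\frac{R(K)\sigma^2}{hf}+\frac{h\mu_2(K^2)}{f^2}\Big[\frac12(\sigma^2f)''+(m')^2f\Big]+O(h^3).
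\end{aligned}
\end{equation}
Since $m$ and $w/f$ are Lipschitz, we also have, with $i=j$ allowed,
\begin{equation}\label{eq:xi}
\begin{aligned}
\xi(x,Z_j)&=\eps_jK_h(x-X_j)/f(x)+O(1),\\
\zeta_{ij}&=\eps_i\eps_j\,(w/f)(X_i)\,(K*K)_h(X_i-X_j)+O(e_ie_j).
\end{aligned}
\end{equation}

Write $w_i=w(X_i)$, $b_i=b(X_i)$ and $\xi_{ij}=\xi(X_i,Z_j)$. The $i$th residual in $CV_n$ is $b_i-\eps_i+(n-1)^{-1}\sum_{j\ne i}\xi_{ij}$. Squaring it, we get exactly
\[
n^{-4/5}F=\frac1n\sum_iw_i(b_i^2-2\eps_ib_i)+\frac{\sum_{i,j}g(Z_i,Z_j)}{n(n-1)}+\frac{\sum_{i,j,k}s(Z_i,Z_j,Z_k)}{n(n-1)^2},
\]
where
\[
g=2w_1(b_1-\eps_1)\xi_{12}+\frac{w_1\xi_{12}^2}{n-1}+\frac{n-2}{n-1}\zeta_{12},\qquad s=w_1\xi_{12}\xi_{13}-\zeta_{23}.
\]
The mean of this expression is $\int[b^2+\chi/(n-1)]wf$, so \eqref{eq:bchi} gives \eqref{eq:Lam}. The function $s$ is degenerate, and \eqref{eq:xi} gives \eqref{eq:s}.

By \eqref{eq:xi}, $b=O(h^2)$ and $nh^2\to\infty$, the function $g$ has the form \eqref{eq:q}. Define $q$ by symmetrizing $g$ and centring it in each argument. The leading term of \eqref{eq:q} is already degenerate and is symmetric up to $O(e_1e_2)$, and both operations preserve the bound on the remainder. Hence $q$ satisfies \eqref{eq:q}.

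What is left is the single sum and the two one-variable projections of $g$. Up to an additive constant, they give
\[
n^{-4/5}\ell(Z_1)=wb^2+2Y_1\big[K_h*(wb)-wb\big]-2\big[K_h*(mwb)-mwb\big]+\frac{w\chi+\zeta_{11}}{n-1},
\]
with functions evaluated at $X_1$. The terms of order $h^2$ cancel inside each bracket. By \eqref{eq:bchi} and Taylor's formula, the first three summands add up to $h^4\psi_1+O(h^6e_1)$. By \eqref{eq:bchi}, \eqref{eq:xi} and $K*K(0)=R(K)$, the last is $\psi_2/(nh)+O(e_1^2/n)$. This proves \eqref{eq:ell}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
(i) We use the usual counting argument of the method of moments. Note that $1\le\kappa_{ij}\le C/h$ and $\E(\kappa_{ij}\mid X_i)\le C$. Let $\phi$ be $\ell-\E\ell$, $q$ or $s$, or one of their first seven $t$-derivatives. It is a degenerate function of $d\le3$ arguments. By Lemma \ref{lem:dec}, it is bounded by $C(e_1\cdots e_d)^2$ times a sum of products $\prod\kappa_{ij}$, each taken over the edges of a tree on $\{1,\dots,d\}$. We claim that
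\begin{equation}\label{eq:count}
\sum_{i_1,\dots,i_d}\phi(Z_{i_1},\dots,Z_{i_d})=\cO\big(n^{d/2}h^{(1-d)/2}\big).
\end{equation}

Expand an even power of the sum. By degeneracy, only products in which every index occurs at least twice have nonzero mean. There are boundedly many patterns of equalities among the indices. For each pattern the mean factorizes over the connected groups of factors, two factors being linked if they share an index.

Consider a group of $a\ge2$ factors, which involves $l\le ad/2$ indices. Remove the $e_i$ by conditioning on the $X_i$ and using H3. The remaining $a(d-1)$ terms $\kappa_{ij}$ form a connected multigraph on the $l$ indices. Keep a spanning tree, whose product has bounded mean (integrate out its leaves in turn), and bound the other terms by $C/h$. Summing over the indices, and using $nh\ge1$, the group contributes at most a constant times
\[
n^lh^{l-1-a(d-1)}\le(nh)^{ad/2}h^{-a/2-a(d-1)}=\big[n^{d/2}h^{(1-d)/2}\big]^a .
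\]
Multiplying over the groups proves \eqref{eq:count}.

For $d=1,2,3$, this gives the orders $\delta^5$, $\delta$, $\delta^5$ for $L^{(k)}(t)$, $Q^{(k)}(t)$, $S^{(k)}(t)$, uniformly in $t$, for $k\le7$. The suprema are then bounded by $\sup_\cT|u|\le C\int_\cT(|u|+|u'|)$ and Minkowski's inequality.

(ii) By \eqref{eq:q},
\[
q'=-t^{-1}\eps_1\eps_2\,(w/f)(X_1)\,\gamma_h(X_1-X_2)+\cO(1).
\]
A change of variable gives $h\E(q'^2)\to t^{-2}R(\gamma)\int\sigma^4w^2$. By orthogonality, $\E(Q'^2)=2n^{8/5}\E(q'^2)/[n(n-1)]$, and the first limit follows. By (i), the functions $\delta^{-2}\E(Q'^2)$ have uniformly bounded second derivatives. Their first derivatives, $2\delta^{-2}\E(Q'Q'')$, therefore converge uniformly to the derivative of $R_*t^{-3}$.

(iii) Suppose that $P$ has $j$ factors. Each of them is a sum, over pairs of indices, of degenerate terms whose $L^{2j}$ norm is $O(n^{-6/5}h^{-1+1/(2j)})=o(1/n)$. So $P$ is a sum of products of $L^2$ norm $o(n^{-j})$.

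Take conditional means given $Z_1$. A product that does not contain the index $1$ gives a constant. A product in which some other index occurs just once gives zero. Any remaining product has at most $2j-1$ places for the other indices, and hence at most $j-1$ of them. There are $O(n^{j-1})$ such products. Thus $\E(P\mid Z_1)$ has standard deviation $o(1/n)$, and $v_1(P)=o(1/n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mise}]
For $x$ in the support of $w$, put
\[
D=b(x)+\frac1n\sum_j\xi(x,Z_j),\qquad \Delta=\frac1{nf(x)}\sum_jK_h(x-X_j)-1 .
\]
Rosenthal's (1970) inequality states that $\E|\sum_j\eta_j|^p\le C_p[(n\E\eta_1^2)^{p/2}+n\E|\eta_1|^p]$ for centred i.i.d.\ variables and $p\ge2$. Here the summands have $p$th absolute moments $O(h^{1-p})$. Hence $D$, $\Delta$ and their first $t$-derivatives are $\cO(h^2+(nh)^{-1/2})=\cO(\delta^4)$, uniformly in $x$ and $t$.

When $|\Delta|\le1/2$,
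\[
(\hat m_h-m)^2=\frac{D^2}{(1+\Delta)^2}=D^2(1-2\Delta)+O(D^2\Delta^2).
\]
The opposite event has probability $O(n^{-p})$ for every $p$, and it is negligible because $|\hat m_h|\le\sum_j|Y_j|$. Therefore
\[
n^{4/5}M_n(h)=\Phi(t)+O(\delta^8),\qquad \Phi(t)=n^{4/5}\int\E[D^2(1-2\Delta)]\,wf .
\]
Since $\E D^2=b^2+\chi/n$, \eqref{eq:bchi} shows that $\Phi'=\Lambda_0'+O(\delta^4)$. Comparing the value at the minimizer $t_0=n^{1/5}h_{n0}$ with the value at $C_0$, we obtain, for some $c>0$,
\[
c(t_0-C_0)^2\le\Lambda_0(t_0)-\Lambda_0(C_0)\le C\delta^4|t_0-C_0|+C\delta^8 .
\]
Thus $t_0-C_0=O(\delta^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cv}]
\emph{The linearized bandwidth.} We have $\check T_n=t_0-F'(t_0)/[J+o(1)]$, with a deterministic denominator. By \eqref{eq:Lam} and Lemma \ref{lem:mise},
\[
\Lambda'(t_0)=J(t_0-C_0)+\delta^4(A_1^*C_0^5+A_2)+O(\delta^8).
\]
The unknown quantity $t_0-C_0$ therefore cancels in $\E\check T_n$ up to $o(\delta^4)$, leaving the stated mean. The other components of $\check T_n$ are $L'(t_0)$, $Q'(t_0)$ and $S'(t_0)$, divided by $-J+o(1)$. Their variances are given by \eqref{eq:ell} and Lemma \ref{lem:mom}.

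\emph{The minimizer.} For large $n$, \eqref{eq:Lam} shows that $\Lambda''\ge c>0$ on $\cT$ and that $\Lambda'$ vanishes at a point $\tau=C_0+O(\delta^4)$. Put $U=T_n-\tau$ and $G=L+Q+S$. Since $T_n$ minimizes $F$ on an interval containing $\tau$, we have $F'(T_n)U\le0$. Hence
\[
cU^2\le\Lambda'(T_n)U\le-G'(T_n)U,
\]
and $U=\cO(\delta)$ by Lemma \ref{lem:mom}(i). In particular, $T_n$ is an endpoint of $\cT$ with probability $O(\delta^p)$ for every $p$. Otherwise $F'(T_n)=0$. As $\sup_\cT|F'|=\cO(1)$, it follows that $F'(T_n)=\cO(\delta^6)$.

We invert this equation by successive substitution, a standard device for minimum contrast estimators (see Bhattacharya and Ghosh, 1978). For $k\ge1$, let a subscript $k$ on $\Lambda$, $L$, $Q$ or $G$ denote the $k$th derivative at $\tau$. Expand $F'(T_n)$ about $\tau$. Any product of $U$ with a derivative of $L+S$ is $\cO(\delta^6)$, so
\begin{gather*}
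U=-G_1/\Lambda_2+\Psi(U)+\cO(\delta^6),\\
\Psi(u)=-\frac1{\Lambda_2}\Big[\sum_{k=1}^4Q_{k+1}\frac{u^k}{k!}+\sum_{k=2}^5\Lambda_{k+1}\frac{u^k}{k!}\Big].
\end{gather*}
If $u$ and $\tilde u$ are $\cO(\delta)$, then $\Psi(u)-\Psi(\tilde u)=(u-\tilde u)\,\cO(\delta)$. Define $U_0=0$ and $U_{j+1}=-Q_1/\Lambda_2+\Psi(U_j)$. Since $G_1-Q_1=\cO(\delta^5)$, induction gives $U-U_j=\cO(\delta^{j+1})$ for $j\le4$. With $P=\Psi(U_4)$, we conclude that
\begin{equation}\label{eq:exp}
U=-\frac{G_1}{\Lambda_2}+P+\cO(\delta^6),\qquad P=\frac{Q_1Q_2}{\Lambda_2^2}-\frac{\Lambda_3Q_1^2}{2\Lambda_2^3}+\cO(\delta^3).
\end{equation}
Here $P$ is a polynomial in $Q_1,\dots,Q_5$, of bounded degree and with bounded deterministic coefficients.

By \eqref{eq:J} and \eqref{eq:Lam}, $\Lambda_2\to J$ and $\Lambda_3\to0$. Thus the bias comes from $Q_1Q_2$, as in the density case (Barreiro-Ures, Cao, Francisco-Fern\'andez and Hart, 2021). Since $\E G_1=0$, Lemma \ref{lem:mom}(ii) gives
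\[
\delta^{-2}\E U\to-\frac{3R_*}{2C_0^4J^2}=-\frac{3V_*}{2C_0}.
\]
Next, $U=-Q_1/\Lambda_2+\cO(\delta^2)$ gives $v_2\sim V_*\delta^2$ and $\sum_{k\ge3}v_k=O(\delta^4)$. Finally, $v_1(P)=o(1/n)$ by Lemma \ref{lem:mom}(iii), and the first remainder in \eqref{eq:exp} has second moment $O(\delta^{12})=o(1/n)$. So $nv_1(U)=n\E(L_1^2)/\Lambda_2^2+o(1)$, which tends to $W$ by \eqref{eq:ell}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bag}]
Given the subsets, the value of $T$ on $I_j$ is $\sum_{A\subset I_j}T_A$, with mean $\E T$. By symmetry, $T_A$ does not depend on which subsample contains $A$. By orthogonality, the values on $I_1$ and $I_2$ have conditional covariance $\sum_{\emptyset\ne A\subset I_1\cap I_2}\E(T_A^2)$. A given subset of $I_1$ with $k$ elements lies in $I_2$ with probability $p_k$, so the covariance is $\sum_{k\ge1}p_kv_k$. Add the $N$ variances and the $N(N-1)$ covariances, and divide by $N^2$.
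\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bag}]
Apply Theorem \ref{th:cv} with sample size $r$. The biases follow from Lemmas \ref{lem:bag} and \ref{lem:mise}, since $n^{-2/5}=o(r^{-2/5})$. In Lemma \ref{lem:bag}, the coefficient of $v_1$ is $r/n+O(1/N)$, that of $v_2$ is $[1+o(1)]\lambda$, and the others are at most $\lambda$. The variance of either average is therefore $[V_*+o(1)]r^{-1/5}\lambda+[W+o(1)]/n$. Multiplying by $n^{-2/5}$ gives \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
The case $\theta=0$, and the limiting mean when $\theta>0$, follow from Theorem \ref{th:bag}. Let $\theta>0$, and take $Q_1$, $\Lambda_2$, $q'$ and $h$ at sample size $r$ and $t=\tau$. By \eqref{eq:exp}, the statistic $T_r+Q_1/\Lambda_2$ has variance $O(r^{-2/5})$ and $v_1=O(1/r)$. By Lemma \ref{lem:bag}, its average has variance $O(r^{-2/5}\lambda+1/n)=o(r^{-1/5}\lambda)$. It remains to show that $\overline{Q_1}/(\lambda\E Q_1^2)^{1/2}$ is asymptotically standard normal.

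For $i\ne j$, let $c_{ij}$ be the fraction of subsamples containing both indices, and let $c_{ii}=0$. Put $d_i=\sum_jc_{ij}^2\le r$ and $\omega=\sum_id_i$. Given the subsets, $\overline{Q_1}$ is a multiple of $\Sigma=\sum_{i<j}c_{ij}q'(Z_i,Z_j)$, and has variance $\omega\E(Q_1^2)/[r(r-1)]$. Moreover,
\[
\omega=\frac1{N^2}\sum_{k=1}^N\sum_{l=1}^NM_{kl}(M_{kl}-1),\qquad M_{kl}=|I_k\cap I_l|.
\]
Here $M_{kk}=r$. For $k\ne l$, $M_{kl}$ is hypergeometric with mean $\nu=r^2/n$ and variance at most $\nu$, so $\E|M_{kl}(M_{kl}-1)-\nu^2|\le2\nu+2\nu^{3/2}$. This is $o(r^2\lambda)$, because $\nu^2\le r^2\lambda\to\infty$. Hence $\omega/(r^2\lambda)\to1$ in probability, and it suffices to treat deterministic subsets with $\omega\sim r^2\lambda$.

We use the following theorem of de Jong (1987). A sum $\Sigma=\sum_{i<j}g_{ij}(Z_i,Z_j)$ of degenerate terms, divided by its standard deviation, is asymptotically standard normal if $\max_i\sum_{j\ne i}\E g_{ij}^2=o(\E\Sigma^2)$, with $g_{ji}=g_{ij}$, and $\E\Sigma^4/(\E\Sigma^2)^2\to3$. The first condition holds since $r/\omega\to0$.

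For the second, expand the fourth cumulant of $\Sigma$. Four pairs contribute only if they form a connected multigraph with no vertex of degree one. On at most three vertices, the joint cumulant is $O(\E q'^4)=O(h^{-3})$. The coefficients are then $c_{ij}^4$, $c_{ij}^2c_{ik}^2$ or $c_{ij}^2c_{ik}c_{jk}$, and they add up to $O(\sum_id_i^2)=O(r\omega)$. On four vertices the graph is a cycle. Its cumulant is the mean of the product, which is $O(h^{-1})$ by the spanning tree bound. These coefficients add up to $O(\operatorname{tr}c^4)=O(\omega^2)$, where $c=(c_{ij})$. Since $\E\Sigma^2\asymp\omega/h$, the standardized fourth cumulant is
\[
O\Big(\frac r{h\omega}+h\Big)=O\Big(\frac1{r^{4/5}\lambda}+h\Big)\to0.\qedhere
\]
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Barreiro-Ures, D., Cao, R. and Francisco-Fern\'andez, M. (2021). Bagging cross-validated bandwidth selection in nonparametric regression estimation with applications to large-sized samples. arXiv:2105.04134.
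\item Barreiro-Ures, D., Cao, R., Francisco-Fern\'andez, M. and Hart, J. D. (2021). Bagging cross-validated bandwidths with application to big data. {\it Biometrika}, 108:981--988. arXiv:2401.17987.
\item Bhattacharya, A. and Hart, J. D. (2016). Partitioned cross-validation for divide-and-conquer density estimation. Preprint.
\item Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. {\it Annals of Statistics}, 6:434--451.
\item Blom, G. (1976). Some properties of incomplete $U$-statistics. {\it Biometrika}, 63:573--580.
\item Breiman, L. (1996). Bagging predictors. {\it Machine Learning}, 24:123--140.
\item Chiu, S.-T. (1990). On the asymptotic distributions of bandwidth estimates. {\it Annals of Statistics}, 18:1696--1711.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. {\it Probability Theory and Related Fields}, 75:261--277.
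\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\it Annals of Statistics}, 9:586--596.
\item Friedman, J. H. and Hall, P. (2007). On bagging and nonlinear estimation. {\it Journal of Statistical Planning and Inference}, 137:669--683.
\item Hall, P. and Robinson, A. P. (2009). Reducing variability of crossvalidation for smoothing-parameter choice. {\it Biometrika}, 96:175--186.
\item H\"ardle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? {\it Journal of the American Statistical Association}, 83:86--95.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Annals of Mathematical Statistics}, 19:293--325.
\item Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. {\it Israel Journal of Mathematics}, 8:273--303.
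\item Su, Y., Ye, M., Wang, Y., Guo, J. and Liu, Y. (2026). Exact finite-sample variance decomposition of subagging: a spectral filtering perspective. arXiv:2604.10469.
\end{list}

\end{document}
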